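# A Complexity Dichotomy for Dichotomic Operators in Logics Composed of Pairs, Sums, Conjunctions and Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern languages for structured data can be assembled from *logic functors* and explored by the dichotomic search of Ferré and King. This search rests on a *dichotomic operator*, which must find a new common generalization of two formulas. We ask which compositions of functors have a complete operator that runs in polynomial time. We answer this for all non-recursive compositions of taxonomies, numbers, intervals, pairs, sums, conjunctions and sequences, provided that sequences are built over at least two non-equivalent elements. A four-valued rule on the functor expression decides the matter. Either the operator is polynomial, and the least general generalizations of two formulas can be counted and accessed by rank in polynomial time. Or every complete operator solves an NP-hard problem, and it is NP-hard even to separate two examples from a third. The second case includes motifs over two letters with flexible gaps of length at most one. As an application, the maximal common subtrees of two rooted ordered unlabelled trees can be listed with polynomial delay at height 2, but not in output-polynomial time at height 3 unless P = NP.

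**Keywords:** Domain-specific logics, logic functors, dichotomic search, least general generalization, sequence motifs, computational complexity.

## 1. Introduction

Structured examples are often described by nesting simple data structures. A train is a sequence of cars, a car is a set of properties, and a property may carry an interval. Logic functors [7] turn such a nesting into a pattern language ordered by subsumption. Ferré and King [6] gave a learning algorithm for any such language that has a complete *dichotomic operator*. This operator receives two formulas and a set $Z$ of their common generalizations, and returns common generalizations that subsume no member of $Z$.

Their complexity bound leaves the cost of the operator as a parameter. That cost matters: it takes about 160 of the 200 seconds of their first experiment. As the purpose of functors is to let users assemble their own logics, a natural question is *which assemblies have an efficient operator*. Section 2 defines the logics for which we answer it. They are the non-recursive compositions of the structural functors of [6], without the Boolean and epistemic layers, and with sequences built over at least two elements.

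The answer is that a logic falls in one of four classes, and that its class is determined by its outermost functor and the classes of the arguments. Three classes are tractable and the fourth is NP-hard. Section 3 states this classification and relates it to earlier work. Section 4 gives the algorithms, and Section 5 the reductions.

The frontier does not follow expressivity. Over a plain alphabet, motifs are tractable when gaps are forbidden, and when all gaps are unconstrained, but they are hard with flexible gaps of length at most one. A hard logic may also become tractable when it is enlarged. Section 6 presents these examples, together with the logics of [6] and ordered trees. Sections 7 and 8 discuss the limits of the result and conclude.

## 2. Composed Logics

### 2.1. Generalizations and Dichotomic Operators

A *logic* is a set $L$ of formulas with a preorder $\sqsubseteq$. When $f\sqsubseteq x$, we say that $x$ *subsumes* $f$. We write $cg(y,d)$ for the set of formulas that subsume both $y$ and $d$.

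A finite subset of $cg(y,d)$ is *complete* if every member of $cg(y,d)$ subsumes one of its members. A complete set of pairwise incomparable formulas is unique up to equivalence. Its members are the least general generalizations, or *lggs*, of $y$ and $d$.

The next definition restates Definitions 4.2–4.4 of [6].

**Definition 2.1. (complete dichotomic operator)**
A *logical interval* is a triple $(y,d,Z)$, where $Z$ is a finite subset of $cg(y,d)$. A formula is *admissible* if it belongs to $cg(y,d)$ and subsumes no member of $Z$. A *dichotomic operator* maps each logical interval to a set of admissible formulas. It is *complete* if, for every admissible $x$, applying it repeatedly and adding its results to $Z$ eventually produces some $x'\sqsubseteq x$.

A *context* is a finite set of objects, each described by a formula. The *extent* of a formula is the set of objects whose description it subsumes. The aim of dichotomic search is to find a formula for each non-empty extent.

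### 2.2. Logic Functors

**Definition 2.2. (composed logic)**
A *composed logic* is a finite expression built from the following functors.

- `Attr(A)` is a non-empty finite partially ordered set $A$, called a taxonomy.
- `Int` is the set of integers, ordered by equality. `Interv` is the set of non-empty integer intervals, possibly unbounded, ordered by inclusion. `Nat` is the set of natural numbers, with $m\sqsubseteq n$ iff $m\ge n$.
- `Pair(L,L')` is the product, ordered componentwise. `Sum(L,L')` is the disjoint union.
- `Conj(L)` consists of the finite subsets of $L$. Here $F\sqsubseteq X$ iff each member of $X$ subsumes some member of $F$.
- $\mathtt{Seq}_*(L)$ consists of the words over $L$. A *match* of $x$ in $f$ is a strictly increasing map $\varphi$ from positions of $x$ to positions of $f$, such that $f_{\varphi(i)}\sqsubseteq x_i$ for all $i$. Here $f\sqsubseteq x$ iff there is a match.
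- $\mathtt{Seq}_g(L)$, for $0\le g\le\infty$, consists of *motifs*. A motif is a word with a gap $\langle l,u\rangle$ between any two consecutive letters, where $0\le l\le u\le g$ are integers. For positions $i<j$ of $f$, let $D_f(i,j)$ be the interval $[\,j-i+\sum l,\ j-i+\sum u\,]$, the sums being over the gaps between them. A match must now also satisfy $D_f(\varphi(i),\varphi(i+1))\subseteq D_x(i,i+1)$.

The gap $\langle l,u\rangle$ is written `x(l,u)` in [6], and $g$ is the parameter `max-gap`. We omit the gaps $\langle0,0\rangle$, so that words are motifs. A formula is *gap-free* if no other gap occurs in it at any depth. When $f$ is a word, a match is an ordinary occurrence of a motif, as [6] requires.

Thus $\mathtt{Seq}_0$ describes contiguous patterns. We have added $\mathtt{Seq}_*$, which describes subsequences, and `Nat`, which is convenient for trees.

**Assumption 2.1. (elements of sequences)**
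The argument of every `Seq` functor contains two non-equivalent formulas.

This only excludes arguments built by `Pair` from one-name taxonomies. In complexity statements the logic is fixed, and the input consists of formulas.

Two facts follow by induction on the expression. First, subsumption is decidable in polynomial time, using dynamic programming over pairs of positions for motifs. Second, every formula is subsumed by a maximal formula. In particular, the empty conjunction and the empty word subsume everything.

## 3. A Classification of Logics

### 3.1. Discussion on Known Results

Most known results concern a single language. For two strings over an unordered alphabet, the lggs in $\mathtt{Seq}_*$ are the maximal common subsequences. Sakai [13] gave a local test for their maximality. Conte et al. [4] and Hirota and Sakai [9] store all of them in a graph of polynomial size. Section 4.2 extends this approach to structured elements.

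For an unbounded number of strings, it is NP-hard to find another maximal common subsequence [2], or a subsequence consistent with given examples [10]. These results do not apply to an operator that receives only two formulas. Kimelfeld and Kolaitis [11] obtained hardness for two trees, of height at least 60 according to [12]. Komoto et al. [12] reach small heights, but with an unbounded number of trees. Day et al. [5] proved that it is hard to compare the sets of subsequences of two strings under prescribed gap constraints. In our problem the gaps are chosen along with the motif.

The use of sets of patterns to make lggs unique comes from pattern structures [8], and was applied to sequences in [1]. The distinction between one lgg and finitely many is classical in anti-unification [3]. Our classes refine that distinction so that it can be computed along a functor expression.

### 3.2. Four Classes

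**Definition 3.1. (class)**
The classes are ordered as *one* < *few* < *many* < *hard*. The logics `Int`, `Interv` and `Nat` have class *one*. A taxonomy has class *one* if any two names have at most one lgg, and class *few* otherwise. `Pair` and `Sum` take the larger class of their arguments. The other functors follow Table 1.

| class of $L$ | one | few | many | hard |
|---|---|---|---|---|
| $\mathtt{Conj}(L)$ | one | one | hard | hard |
| $\mathtt{Seq}_0(L)$ | few | hard | hard | hard |
| $\mathtt{Seq}_*(L)$ | many | many | hard | hard |
| $\mathtt{Seq}_g(L)$, $1\le g\le\infty$ | hard | hard | hard | hard |

Table 1. The class of a logic from the class of its argument.

We measure hardness by two decision problems.

- NEW($L$): given a logical interval with $Z\neq\emptyset$, is there an admissible formula?
- SEP($L$): given gap-free formulas $y,d,z$, does some member of $cg(y,d)$ fail to subsume $z$?

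A complete operator decides NEW, because it returns a non-empty set exactly on the positive instances. SEP asks whether two given objects form an extent in a context of three objects. It does not depend on any search strategy.

**Theorem 3.1. (classification)**
Let $L$ be a composed logic that satisfies Assumption 2.1.

1. If the class of $L$ is not *hard*, then there are polynomial-time algorithms for:
   - (a) a complete dichotomic operator;
   - (b) the number of lggs of two formulas, and the $i$-th of them in a fixed order, where $i$ is given in binary;
   - (c) for each fixed $k$, all non-empty extents of a context of $k$ objects, with a formula for each.
2. If the class of $L$ is *hard*, then NEW($L$) and SEP($L$) are NP-hard.

Part 1 is proved in Section 4, and Part 2 in Section 5. The following consequence uses a standard argument (see [2]).

**Corollary 3.1.** Let $L$ be as in Part 2. Unless P = NP, a complete set for $y,d$ cannot be computed in time polynomial in the sizes of $y$, $d$ and their smallest complete set.

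**Proof:**
In a negative instance of NEW, the set $Z$ is complete. Run the supposed algorithm for the time that this would allow. If it does not stop, the instance is positive. If it stops, the instance is positive iff the output has an admissible member. □

## 4. A Generic Polynomial Operator

### 4.1. Logics with Few Generalizations

**Theorem 4.1.** In a logic of class *one* or *few*, the lggs of two formulas can be computed in polynomial time. In class *one* there is at most one.

**Proof:**
We use induction on the expression. The leaves are immediate. The lggs of two pairs are the pairs of lggs of their components. In a sum, formulas from different summands have no common generalization.

Let $L$ have class at most *few*, and let $Y,D\in\mathtt{Conj}(L)$. Let $X$ be the union of the lggs of $y$ and $d$, over all $y\in Y$ and $d\in D$. Then $X\in cg(Y,D)$. Each member of any $X'\in cg(Y,D)$ subsumes some $y$ and some $d$, and hence a member of $X$. So $X$ is the only lgg.

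Let $L$ have class *one*, and let $y,d\in\mathtt{Seq}_0(L)$. A common generalization $x$ is matched on two factors of equal length. Any two aligned letters of these factors then have exactly one lgg, and $x$ subsumes the word formed by these lggs. There are polynomially many pairs of factors, so these words form a complete set of polynomial size. It remains to remove its redundant members. □

### 4.2. Subsequences

In $\mathtt{Seq}_*$ the lggs can be exponentially many, so we represent them as paths.

**Theorem 4.2.** Let $L$ have class at most *few*. From $y,d\in\mathtt{Seq}_*(L)$ one can build in polynomial time an acyclic graph with labelled edges, whose paths from initial to final vertices spell the lggs of $y$ and $d$, each exactly once.

**Proof:**
Let $\Gamma$ contain the lggs of all pairs of letters $(y_i,d_j)$, with one formula per equivalence class. It is computed by Theorem 4.1. Let $W$ be the finite set of words over $\Gamma$ that belong to $cg(y,d)$. Each letter of a common generalization can be specialized to an lgg of its two images, so $W$ is complete. Equivalent words over $\Gamma$ are equal. The lggs are therefore the minimal words of $W$.

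*Minimality is local.* Suppose that $w'\sqsubseteq w$ are distinct words of $W$, and fix a match of $w$ in $w'$. If $w'$ is longer, insert one of its unmatched letters into $w$ at the corresponding place. Otherwise, replace one letter of $w$ by the different letter that $w'$ has there. The result subsumes $w'$, so it lies in $W$. Hence $w\in W$ is minimal iff no insertion of one letter, and no strict specialization of one letter, gives a word of $W$.

*The graph.* For a word $u$, let $\lambda(u)$ be the pair of lengths of the shortest prefixes of $y$ and $d$ that $u$ subsumes, with $\infty$ when there is none. Define $\rho(u)$ in the same way with suffixes. For a pair $\lambda$ and $c\in\Gamma$, let $\lambda\cdot c$ advance each coordinate to the next letter subsumed by $c$. Define $c\cdot\rho$ symmetrically. Greedy matching gives
$$\lambda(uc)=\lambda(u)\cdot c,\qquad \rho(cu)=c\cdot\rho(u).$$
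Say that $(\lambda,\rho)$ *fits* if $\lambda+\rho\le(|y|,|d|)$ in both coordinates. Then $uv\in W$ iff $(\lambda(u),\rho(v))$ fits.

The vertices are the fitting pairs $(\lambda,\rho)$ such that $(\lambda\cdot c,\rho)$ fits for no $c\in\Gamma$. There is an edge labelled $c$ from a vertex $(\lambda,c\cdot\rho)$ to a vertex $(\lambda\cdot c,\rho)$ when $(\lambda\cdot c',\rho)$ fits for no $c'\in\Gamma$ strictly below $c$. A vertex is initial if $\lambda=(0,0)$, and final if $\rho=(0,0)$. The graph has polynomial size. It is acyclic because $\lambda$ increases along edges.

Consider a path from an initial to a final vertex, with label $w$. By induction from each end, the vertex between a prefix $u$ of $w$ and the remaining suffix $v$ is $(\lambda(u),\rho(v))$. So $w$ determines the path. This path exists iff $w\in W$, no insertion is possible (the condition on vertices), and no specialization is possible (the condition on edges). □

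### 4.3. Algorithm and Completeness

A logic that is not *hard* is built by `Pair` and `Sum` from logics covered by Theorems 4.1 and 4.2. In an acyclic graph, dynamic programming counts the paths and selects the $i$-th one. For a pair the counts multiply, and a rank is decoded by Euclidean division. Sums are immediate. This proves Part 1(b) of Theorem 3.1, and provides the functions `count` and `select` below.

```
dicho(y,d,Z):
    for i ← 1 to min(count(y,d), |Z|+1) do
        x ← select(y,d,i);
        if x subsumes no member of Z then return {x};
    return ∅.
```

**Theorem 4.3.** In a logic that is not *hard*, `dicho` is a complete dichotomic operator and runs in polynomial time.

**Proof:**
The time bound follows from Part 1(b). An lgg that subsumes some $z\in Z$ is equivalent to $z$, by minimality. So at most $|Z|$ lggs are not admissible, and `dicho` returns an admissible lgg whenever there is one. Adding it to $Z$ leaves the other admissible lggs admissible, so all of them are eventually returned. Finally, every admissible formula subsumes an lgg, which is then admissible too. □

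**Theorem 4.4.** In a logic that is not *hard*, Part 1(c) of Theorem 3.1 holds.

**Proof:**
In class at most *few*, iterating Theorem 4.1 gives in polynomial time a complete set of common generalizations of any $k$ or fewer formulas. A formula with non-empty extent $E$ subsumes a member of the complete set for the descriptions of $E$. That member also has extent $E$. It suffices to try every $E$.

In $\mathtt{Seq}_*(L)$, let $\Gamma$ be the union of such complete sets, over all non-empty sets of at most $k$ letters of the descriptions. Take a word with non-empty extent, and fix a match in each description that it subsumes. Specialize each letter to a member of $\Gamma$ that still subsumes all its images. This preserves the extent, so only words over $\Gamma$ need be considered. The extent of such a word is determined by the $k$-tuple of lengths of the shortest prefixes it subsumes. There are polynomially many tuples, and they are updated letter by letter. A breadth-first search finds a word for each reachable tuple.

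In a pair, the extents are the intersections of an extent of each component. In a sum, the two summands are treated separately. □

## 5. Hardness in Logics

We reduce from the satisfiability of a CNF formula $\Phi$ over $v_1,\dots,v_n$, where $n\ge1$ and no clause contains two opposite literals. Let $\mathcal S$ be the family formed by the clauses of $\Phi$ and the pairs $\{v_i,\neg v_i\}$. We use the following observation.

(∗) A set of at most $n$ literals meets every member of $\mathcal S$ iff it is the set of true literals of a satisfying assignment.

We call a logic *intractable* when both NEW and SEP are NP-hard in it.

### 5.1. Inheritance and Erasure

**Lemma 5.1.** If an argument of a functor is intractable, so is the resulting logic.

**Proof:**
For `Sum`, keep the instance. For `Pair`, pair every formula with one fixed gap-free formula of the other argument. For `Seq`, turn every formula into a one-letter word. The common generalizations are then the old ones and the empty word, which subsumes everything.

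For `Conj`, turn $y,d,z$ into singletons, and replace $Z$ by the single conjunction of its members. The common generalizations of $\{y\}$ and $\{d\}$ are the finite subsets of $cg(y,d)$. Such a subset fails to subsume the conjunction $Z$ iff one of its members is admissible. The same argument applies to $\{z\}$. □

From now on, the argument $L$ of a functor is not of class *hard*. Its formulas are therefore gap-free.

The reductions use a maximal formula $t\in L$ as padding. A letter is *solid* if it is not equivalent to $t$. Assumption 2.1 provides a solid letter $a$. By maximality, **a match never sends a solid letter to an occurrence of $t$**. Either $a\sqsubseteq t$, and $t$ acts as a wildcard, or $a$ and $t$ are incomparable. The next definition handles both cases.

**Definition 5.1. (erasure)**
Let $S$ be a set of positions of a word $f$. The word $f[S]$ is obtained by writing $t$ at these positions. The motif $f\setminus S$ is obtained by writing $t$ at the positions of $S$ whose letter is $\sqsubseteq t$, and deleting the other positions of $S$. In $\mathtt{Seq}_g$, a run of $r$ deleted positions between two remaining letters becomes the gap $\langle r,r\rangle$, which requires $r\le g$.

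**Lemma 5.2.** The motif $f\setminus S$ subsumes $f$ and $f[S]$. A match in $f$ that sends no solid letter into $S$ is also a match in $f\setminus S$.

**Proof:**
For the first claim, send each remaining position to itself. For the second, a letter sent into $S$ is equivalent to $t$. Its image is thus a letter $\sqsubseteq t$, which has been replaced by $t$ and not deleted. In $\mathtt{Seq}_g$, distances are unchanged. □

### 5.2. Functors Applied to the Class *many*

The next lemma erases literals from a word that lists them all, a device also used in [2].

**Lemma 5.3.** In a logic of class *many*, one can compute from $\Phi$ in polynomial time formulas $y,d,z_1,\dots,z_m$ with the following properties. Every $z_j$ subsumes $y$, and $\Phi$ is satisfiable iff some member of $cg(y,d)$ subsumes no $z_j$.

**Proof:**
The property passes through `Pair` and `Sum` as in Lemma 5.1, so consider $\mathtt{Seq}_*(L)$. Let
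$$y=(atat)^n,\qquad d=(ttattt)^n.$$
Identify the occurrences of $a$ in $y$ with the literals $v_1,\neg v_1,\dots,v_n,\neg v_n$. The $z_j$ are the words $y\setminus S$ for $S\in\mathcal S$.

Suppose that $x\in cg(y,d)$ subsumes no $z_j$. It has at most $n$ solid letters, because it subsumes $d$. By Lemma 5.2, their images under a match in $y$ meet every $S\in\mathcal S$. By (∗), $\Phi$ is satisfiable.

Conversely, let $F$ be the set of false literals of a satisfying assignment, and let $x=y\setminus F$. Each of its $n$ blocks is one of $attt$, $ttat$, $att$, $tat$, so $x\in cg(y,d)$. Suppose that $x$ has a match in $y\setminus S$.

- If $a\sqsubseteq t$, both words have length $4n$, and the match is the identity.
- Otherwise both words have exactly $2n$ occurrences of $t$, and the match sends the $j$-th to the $j$-th.

In both cases, each $a$ of $x$ must be sent to the position of its own literal. This is impossible, because $S$ contains a true literal. □

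**Theorem 5.1.** If $L$ has class *many*, then $\mathtt{Conj}(L)$, $\mathtt{Seq}_0(L)$ and $\mathtt{Seq}_*(L)$ are intractable.

**Proof:**
Take the formulas of Lemma 5.3.

In $\mathtt{Conj}(L)$, let $C=\{z_1,\dots,z_m\}$. Use $(\{y\},\{d\}\cup C,\{C\})$ for NEW, and $(\{y\},\{d\},C)$ for SEP.

In the sequence logics, use for NEW the one-letter word $y$, the word $d\,z_1\cdots z_m$, and the set of one-letter words $z_j$. For SEP use the words $y$, $d$ and $z_1\cdots z_m$.

The instances of NEW are logical intervals because $y\sqsubseteq z_j$. In each of the four instances, a solution contains a member or a letter that subsumes $y$ and $d$ but no $z_j$. Conversely, such a formula gives a solution with one member or one letter. □

### 5.3. Padding in Sequences with Bounded Gaps

The main difficulty with NEW is that the members of $Z$ must generalize both $y$ and $d$. The clauses must therefore be written into both words, and this creates many unintended alignments. The next lemma accounts for all of them with a single motif.

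**Lemma 5.4. (padding)**
Let $g$ be finite. Suppose that one can compute from $\Phi$ in polynomial time non-empty words $U,V,B_1,\dots,B_m$ over $L$, with $m\ge1$, that satisfy the following. Here $V^-$ is $V$ without its last letter.

1. Among any $g+1$ consecutive letters of $U$, at least one is $\sqsubseteq t$.
2. If $\Phi$ is satisfiable, some member of $cg(U,V)$ with solid first and last letters subsumes none of $B_1,\dots,B_m,V^-$.
3. If $\Phi$ is unsatisfiable, then for all $M$, every member of $cg(U,t^MV)$ subsumes some $B_j$.

Then $\mathtt{Seq}_g(L)$ is intractable. NEW is NP-hard even when $y$ and $d$ are words and $|Z|=1$.

**Proof:**
Put
$$M=(g+1)|U|,\qquad C=B_1t^M\cdots B_mt^M,\qquad N=(g+1)(|C|+|V|),$$
and let $f=U\,t^N\,C\,V$. Let $S_1$ be the set of its first $|U|$ positions, and let $S_2$ contain only its last position. Define
$$y=f\setminus S_2,\qquad d=f[S_1],\qquad z=y[S_1]=d\setminus S_2,\qquad z^\circ=y\setminus S_1 .$$
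Then $y,d,z$ are words, and $z^\circ$ belongs to $\mathtt{Seq}_g(L)$ by condition 1. Lemma 5.2 gives $y\sqsubseteq z^\circ$ and $d\sqsubseteq z\sqsubseteq z^\circ$. The instances are $(y,d,\{z^\circ\})$ for NEW and $(y,d,z)$ for SEP.

*Suppose that $\Phi$ is satisfiable.* The motif $x$ of condition 2 belongs to $cg(y,d)$, and has at most $|U|$ letters. A match of $x$ in $z$ would have its two ends at distance less than $M$, and neither end on an occurrence of $t$. It would then lie inside one $B_j$ or inside $V^-$, which is excluded. So $x$ subsumes neither $z$ nor $z^\circ$.

*Suppose that $\Phi$ is unsatisfiable.* Let $x$ have $\ell$ letters, a match $\varphi$ in $y$, and a match $\psi$ in $d$. We show that $x$ subsumes $z^\circ$, and hence $z$. Under either match, positions $i\le j$ of $x$ have images at a distance between $j-i$ and $(g+1)(j-i)$.

If $\varphi$ sends no solid letter into $S_1$, Lemma 5.2 concludes. Otherwise the first solid letter $x_i$ satisfies $i\le\varphi(i)\le|U|$. As it is solid, $\psi(i)>|U|+N$. Since $N\ge M$,
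$$\psi(1)\ge\psi(i)-(g+1)(i-1)>|U|.$$
So $\psi$ avoids $S_1$. If $\psi$ sends no solid letter into $S_2$, it is a match in $z$ that avoids $S_1$, and so it is a match in $z^\circ$.

In the remaining case, $x_\ell$ is solid and $\psi(\ell)=|d|$. Then
$$\ell-i\le\psi(\ell)-\psi(i)<|C|+|V|,$$
so $\varphi(\ell)<\varphi(i)+N\le|U|+N$. A solid letter cannot be sent into the block $t^N$, so $\varphi(\ell)\le|U|$. Thus $x$ subsumes $U$, and $\ell\le|U|$. It follows that $\psi(\ell)-\psi(1)<M$, so $x$ subsumes the suffix $t^MV$ of $d$. By condition 3, $x$ subsumes some $B_j$, which is a factor of $z^\circ$. □

### 5.4. Sequences without Gaps

**Lemma 5.5.** In a logic of class *few*, some two formulas have at least two lggs.

**Proof:**
This holds by definition for taxonomies, and it passes through `Pair` and `Sum`.

In $\mathtt{Seq}_0(L)$, the words $a$ and $t$ belong to $cg(at,ta)$. Suppose that this set has a least element $w$. As $w\sqsubseteq a$, the word $w$ has a solid letter. A two-letter member of $cg(at,ta)$ has none, so $w$ is a single letter equivalent to $a$. Now $w\sqsubseteq t$ gives $a\sqsubseteq t$. Then $tt\in cg(at,ta)$, although $tt$ does not subsume $w$. This is a contradiction. □

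**Theorem 5.2.** If $L$ has class *few*, then $\mathtt{Seq}_0(L)$ is intractable.

**Proof:**
Fix $p,q\in L$ with lggs $e_1,\dots,e_r$, where $r\ge2$. Choose the maximal formula $t$ above $e_1$. The letter $p$ is solid, since otherwise $q\sqsubseteq p$ and $p$ would be the only lgg.

We apply Lemma 5.4 with $U=p\,p^n\,p$ and $V=p\,q^n\,p$. The words $B_j$ are obtained from $U$ in three ways:

- replace the first letter, or the last letter, by $t$;
- replace one inner letter by some $e_s$ with $s\ge3$;
- for a clause, replace the $i$-th inner letter by $e_2$ whenever $v_i$ is in the clause, and by $e_1$ whenever $\neg v_i$ is.

Condition 1 holds because $p\sqsubseteq t$.

For condition 2, encode a satisfying assignment by $x=p\,c_1\cdots c_n\,p$, where $c_i=e_1$ if $v_i$ is true and $c_i=e_2$ otherwise. This word belongs to $cg(U,V)$ and is longer than $V^-$. A match in some $B_j$ must be the identity. It fails for the first kind because $p$ is solid, and for the second because the $e_s$ are incomparable. For the third kind, it fails at a true literal of the clause.

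For condition 3, let $x\in cg(U,t^MV)$ subsume no $B_j$. By the words of the first kind and Lemma 5.2, its match in $U$ sends solid letters to both ends. So $x$ has length $n+2$, and in $t^MV$ it is matched exactly on $V$. Each inner letter then belongs to $cg(p,q)$. By the words of the second kind, it subsumes $e_1$ or $e_2$. Choosing one of these for each letter gives an assignment. By the words of the third kind, this assignment falsifies no clause. □

### 5.5. Sequences with Flexible Gaps

Here a truth value is encoded by choosing the factor $at$ or $ta$ of the words $ata$ and $tat$. A similar local device appears in [5], in a lower bound for matching.

**Theorem 5.3.** For $1\le g\le\infty$, the logic $\mathtt{Seq}_g(L)$ is intractable.

**Proof:**
Let
$$U=a\,(ttatatta)^n,\qquad V=a\,(ttta)^{2n}.$$
Number the positions of $U$ from 0. Its occurrences of $a$ are the *anchors* $0,8,\dots,8n$, and the positions $8i-5$ and $8i-3$, which we identify with $v_i$ and $\neg v_i$. Let $\mathcal S^+$ consist of $\mathcal S$ and the singleton of each anchor. The words $B_j$ are the $U[S]$ for $S\in\mathcal S^+$.

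*Unsatisfiable formulas.* A member $x$ of $cg(U,t^MV)$ has at most $2n+1$ solid letters. If their images in $U$ met every member of $\mathcal S^+$, they would consist of the $n+1$ anchors and at most $n$ literals, and (∗) would give a satisfying assignment. So, when $\Phi$ is unsatisfiable, Lemma 5.2 shows that $x$ subsumes some $U\setminus S$ with $S\in\mathcal S^+$. It then subsumes $U[S]$.

*Satisfiable formulas.* Let $\gamma=\langle0,1\rangle$. For a satisfying assignment $\alpha$, let $x_\alpha=a\,w_1\cdots w_n$, with $w_i$ as in Table 2. The table also gives matches in $U$ and $V$, so $x_\alpha\in cg(U,V)$.

| $v_i$ | $w_i$ | images in $U$ | images in $V$ |
|---|---|---|---|
| true | $tt\,\gamma\,at\,\gamma\,tta$ | 1, 2, 3, 4, 6, 7, 8 | 1, 2, 4, 5, 6, 7, 8 |
| false | $tt\,\gamma\,ta\,\gamma\,tta$ | 1, 2, 4, 5, 6, 7, 8 | 1, 2, 3, 4, 6, 7, 8 |

Table 2. The block $w_i$ and its images, counted from position $8(i-1)$.

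Consider any match of $x_\alpha$ in $U$ or in some $U[S]$. Its $2n+1$ letters $a$ are sent to occurrences of $a$, with consecutive distances in $\{3,4,5\}$. Two anchors are at least 8 apart. Two literals are 2 apart or at least 6 apart. So the images alternate between anchors and literals, and they include at most one literal of each variable. They must then include all anchors and exactly one literal of each variable.

The distance from the preceding anchor is 3 for $v_i$ and 5 for $\neg v_i$. The motif allows $\{3,4\}$ if $v_i$ is true, and $\{4,5\}$ if it is false. Hence the images are exactly the anchors and the true literals. This set meets every $S\in\mathcal S^+$, so $x_\alpha$ subsumes no $U[S]$, and therefore no $U\setminus S$. It does not subsume $V^-$, which has only $2n$ solid letters.

*Finite $g$.* No two occurrences of $a$ are adjacent in $U$. So all three conditions of Lemma 5.4 hold.

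*Infinite $g$.* For SEP, use $U$, $V$ and $B_1t^5B_2t^5\cdots B_m$. Occurrences of $a$ in different blocks are at least 6 apart, so a match of $x_\alpha$ would stay inside one block. The two analyses above conclude.

For NEW, let $U^{(h)}$ be $U$ with the gap $\langle0,2\rangle$ between positions $h$ and $h+1$. Let $Z$ consist of all the $U^{(h)}$, and of the $U\setminus S$ for $S\in\mathcal S^+$. Let $d=U$. Let $y$ list $V$ and the members of $Z$, separated by gaps $\langle|U|,|U|\rangle$. This is a logical interval.

If $\alpha$ is satisfying, then $x_\alpha$ is admissible. Indeed, a match in $U^{(h)}$ is also a match in $U$, so it runs from the first anchor to the last. One gap of $x_\alpha$ would then have to allow three different lengths, and none does.

If $\Phi$ is unsatisfiable, let $x$ have a match $\varphi$ in $U$ and a match $\psi$ in $y$. If $\psi$ stays inside a member of $Z$, or inside $V$, then $x$ subsumes a member of $Z$. Otherwise $\psi$ places two consecutive letters $x_i,x_{i+1}$ on opposite sides of a separating gap. The interval $D_x(i,i+1)$ then contains $\delta=\varphi(i+1)-\varphi(i)\le|U|-1$, as well as a number at least $|U|+1$. So it contains $[\delta,\delta+2]$, and $\varphi$ is a match in $U^{(\varphi(i))}$. □

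We can now prove Part 2 of Theorem 3.1 by induction on an expression of class *hard*. If one of its arguments has class *hard*, Lemma 5.1 applies. Otherwise Table 1 shows that the expression falls under Theorem 5.1, 5.2 or 5.3.

## 6. Examples and Applications

### 6.1. Trains and Proteins

In [6], a car is a conjunction of attributes and valued attributes, and an element of a protein structure is an attribute paired with an interval. Both element logics have class *one*.

The sequence operator of [6] tries the gap bounds $0,1,2,\dots$ in turn. Theorem 3.1 shows that the motif logic with bound 0 has a polynomial complete operator. Unless P = NP, the logic with any larger bound has none, however it is implemented. The obstacle is already present in a very small case.

**Corollary 6.1.** Over two incomparable letters, with gaps of length at most 1, it is coNP-complete to decide whether a given motif is the only lgg of two given words.

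**Proof:**
Hardness follows from Theorem 5.3 and the last sentence of Lemma 5.4. For membership, a common generalization has no more letters than either word, so a counterexample has polynomial size. □

### 6.2. Expressivity and Tractability

Let $A$ be a set of two incomparable letters. The logic $\mathtt{Seq}_0(\mathtt{Seq}_0(A))$ describes contiguous patterns in sentences, where each word is described by a substring. It is *hard*. It embeds, by singletons, in $\mathtt{Seq}_0(\mathtt{Conj}(\mathtt{Seq}_0(A)))$, where each word is described by a set of substrings. This larger logic has class *few*. More generally, inserting `Conj` makes $\mathtt{Seq}_0(L)$ tractable whenever $L$ has class *few*.

The same functor can have the opposite effect: $\mathtt{Seq}_*(A)$ is tractable, while $\mathtt{Conj}(\mathtt{Seq}_*(A))$ is *hard*. As $\mathtt{Conj}(\mathtt{Seq}_0(A))$ has class *one*, this supports the restriction to contiguous patterns made in [1].

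### 6.3. Ordered Trees

Consider rooted ordered unlabelled trees. As in [12], a subtree is given by an injection that preserves the root, the parent relation and the order of siblings.

**Corollary 6.2.** The maximal common subtrees of two such trees of height at most 2 can be counted in polynomial time and listed with polynomial delay. For two trees of height at most 3, they cannot be listed in output-polynomial time unless P = NP.

**Proof:**
A tree of height at most 1 is determined by the number of children of its root, so these trees form the logic `Nat`. A tree is also the word of the subtrees rooted at the children of its root. Heights 2 and 3 thus give $\mathtt{Seq}_*(\mathtt{Nat})$ and $\mathtt{Seq}_*(\mathtt{Seq}_*(\mathtt{Nat}))$, of classes *many* and *hard*.

The coding of numbers is irrelevant, because the algorithms only output numbers from the input and the reductions use two fixed numbers. Theorem 3.1 and Corollary 3.1 conclude. □

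For two ordered trees, this replaces the height 60 reported in [12] by the exact threshold.

## 7. Discussion

The classification does not cover the functors `Prop` and `AIK` of [6]. Once disjunction is available, the lgg of $y$ and $d$ is simply their disjunction, so we have studied the structural patterns below these layers. Recursive functors and graphs are not classified either, although hardness passes to any logic that contains a hard one as a subset closed under generalization.

The positive results bound the cost of one call to the operator, and the cost of contexts with a fixed number of objects. They do not bound the number of formulas generated on a large context. The degree of the polynomials may grow with the depth of the expression. The negative results concern the worst case, and are compatible with the good behaviour observed in [6] on real data.

## 8. Conclusion

For non-recursive compositions of the structural functors, with sequences over at least two elements, the tractability of the dichotomic operator can be read off the functor expression. Unless P = NP, three properties hold for exactly the same logics: a polynomial complete operator, polynomial access to the lggs by rank, and polynomial discrimination of concepts among three objects. In this family, the freedom to return generalizations that are not least therefore makes no further logic tractable. A functor library can evaluate Table 1 when a logic is assembled, and then either supply the operator of Section 4.3 or point to the sub-expression that makes it hard.

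## References

[1] Buzmakov, A., Egho, E., Jay, N., Kuznetsov, S. O., Napoli, A., Raïssi, C.: On Mining Complex Sequential Data by Means of FCA and Pattern Structures, arXiv:1504.02255, 2015.

[2] Buzzega, G., Conte, A., Kobayashi, Y., Kurita, K., Punzi, G.: The Complexity of Maximal Common Subsequence Enumeration, *Proc. ACM Manag. Data*, **3**(2), 2025, Article 115.

[3] Cerna, D. M., Kutsia, T.: Anti-unification and Generalization: A Survey, arXiv:2302.00277, 2023.

[4] Conte, A., Grossi, R., Punzi, G., Uno, T.: A Compact DAG for Storing and Searching Maximal Common Subsequences, arXiv:2307.13695, 2023.

[5] Day, J. D., Kosche, M., Manea, F., Schmid, M. L.: Subsequences with Gap Constraints: Complexity Bounds for Matching and Analysis Problems, arXiv:2206.13896, 2022.

[6] Ferré, S., King, R. D.: A Dichotomic Search Algorithm for Mining and Learning in Domain-Specific Logics, *Fundamenta Informaticae*, **66**(1–2), 2005, 1–32.

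[7] Ferré, S., Ridoux, O.: A Framework for Developing Embeddable Customized Logics, *Logic-Based Program Synthesis and Transformation*, LNCS 2372, Springer, 2002.

[8] Ganter, B., Kuznetsov, S. O.: Pattern Structures and Their Projections, *Int. Conf. Conceptual Structures*, LNCS 2120, Springer, 2001.

[9] Hirota, M., Sakai, Y.: Efficient Algorithms for Enumerating Maximal Common Subsequences of Two Strings, arXiv:2307.10552, 2023.

[10] Jiang, T., Li, M.: On the Complexity of Learning Strings and Sequences, *Theoretical Computer Science*, **119**, 1993, 363–371.

[11] Kimelfeld, B., Kolaitis, P. G.: The Complexity of Mining Maximal Frequent Subgraphs, *ACM Trans. Database Systems*, **39**(4), 2014.

[12] Komoto, K., Kurita, K., Ono, H.: The Complexity of Maximal and Closed Frequent Tree Mining on Bounded Height Trees, arXiv:2602.03436, 2026.

[13] Sakai, Y.: Maximal Common Subsequence Algorithms, *Theoretical Computer Science*, **793**, 2019, 132–139.
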